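# Certifying Constrained Portfolio Equilibria with Few Draws per State

Claude

*Autonomous unpublished manuscript*

## Abstract

Tavakoli et al. learn mean–variance equilibrium from pairs of conditional draws, but certify it by resampling every market state many times. We ask how many draws per state are needed to certify the *average* deviation gain at a cost independent of the number of states. The audit must be valid for every policy and critic, and must accept an exact equilibrium with its exact critic.

With bounded data and well-conditioned covariance, pairs suffice at every tolerance if the action set is affine. For any other closed convex set, no fixed number of draws suffices. Pairs suffice again if the agent also reports exact shadow prices.

For $d$ long-only assets and cash, with sampled gradients normalised to $[-1,1]$, the best tolerance attainable from $k\ge2$ draws is
$$(1+o(1))\min\{1,\ \sinh^2(\tfrac{\log d}{2k})\}$$
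as $d\to\infty$ with $\log k=o(\log d)$. When $d$ exceeds a constant times $\tau^{-2}$, a small tolerance $\tau$ becomes attainable at $k\asymp\tau^{-1/2}\log d$, and attainable at polynomial cost only at $k\asymp\tau^{-2}\log d$. We determine the order of the cost exponent in between. Over all compact convex sets in dimension $d\ge4$, detecting a small gain $\tau$ present at every state takes $\Theta(d/\sqrt\tau)$ draws in the worst case.

**Keywords:** financial reinforcement learning, equilibrium, certification, portfolio constraints, lower bounds

## 1 Introduction

A policy is in equilibrium when no change of a single action improves its objective. Tavakoli et al. [1], Theorem 1, bound this improvement by actor and critic residuals. Their exact-model bound has the same form with and without convex constraints. Their sampled version treats one asset and unrestricted deviations, and in their experiment it takes 32,768 observations in every time/state cell. Their learner needs only two conditional observations at a time.

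Enumeration is unavailable in a large state space. This suggests a natural improvement: simulate the market, draw a few observations at each visited state, and certify the average gain. We determine how far this improvement can go.

The answer depends on the constraints. Without them, equilibrium says that a conditional gradient is zero, and a pair estimates its square without bias. At a binding constraint, equilibrium says only that the gradient lies in a cone. We show that variation of shadow prices across states can then conceal profitable deviations from every audit.

**Contributions.** Under the boundedness conditions of Section 3, we prove:

1. A dichotomy in well-conditioned markets: a fixed number of draws certifies every tolerance exactly when the action set is affine. Reporting shadow prices removes the obstruction.
2. The asymptotically exact tolerance floor for many long-only assets, and the trade-off between draws and simulation runs above that floor.
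3. The worst-case order $d/\sqrt\tau$ over compact convex mandates for detecting a gain present at every state. For average gains, our bounds differ by a factor of order $\log(1/\tau)$.

**Roadmap.** Section 3 defines audits and collects three lemmas. Sections 4–6 give the main results, and Section 7 interprets them. Sections 8–9 contain the longer proofs.

## 2 Related work

**Equilibrium and certification.** The continuation hedge is developed by Basak and Chabakauri [2] and Czichowsky [3]. We take the deviation gain and the critic-error recursion from [1]. Dual variables are an established way to certify constrained portfolios [4, 5]; our question is whether a sampled audit can do without them. Recent bounds for certifying stopping policies [6] depend on the number of state cells, which we leave unrestricted.

**Repeated conditional samples.** The need for two draws to estimate a squared Bellman residual is classical [7]. Casalaina-Martin et al. [8] study properties elicited from several observations. Johnson et al. [9] and Ahdritz et al. [10] use repeated labels for calibration. Nested simulation [11] also divides a budget between states and draws. For scalar Bernoulli means, $k$ draws per unit determine the mixing law to Wasserstein error of order $1/k$ [12], or $1/\sqrt{k\log n}$ with $n$ units in an intermediate regime [13]. Those are two-sided estimation rates. Our problem is one-sided, and its rates depend on the geometry of the action set.

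**Polynomial methods.** Moment matching and Chebyshev polynomials are standard tools for lower bounds [14]. The closest statistical precedents are Juditsky and Nemirovski [15], on testing positivity of a signal in Gaussian noise, and Kania et al. [16], on tolerant testing. Barvinok [17] combines Chebyshev growth with the dimension of a polynomial space to approximate convex bodies. Our Lemma 4 compares two such dimensions, using Christoffel functions and standard monomials [18]. These ingredients are known. The audit limits derived from them are, to our knowledge, new.

## 3 Objective and audit model

### 3.1 Deviation gain

We use the market of [1], with compounding factors absorbed into returns. There are $T$ dates and finitely many exogenous states. Given $Z_t=z$, the return $R\in\mathbb R^d$ and successor $Z'$ are drawn jointly, independently of the past. The return has mean $m_t(z)$ and covariance $\Sigma_t(z)\succ0$. Risk aversion is $\varphi>0$, and actions lie in a nonempty closed convex set $C$.

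For a policy $u$, put $a_T=0$ and $a_t=m_t^\top u_t+P_ta_{t+1}$, where $P_t$ is the transition matrix. By the local objective of [1], the action gradient and the deviation gain are
$$g_t=m_t-2\varphi\operatorname{Cov}\big(R,\ R^\top u_t+a_{t+1}(Z')\big),$$
$$\mathcal E_t(z)=\sup_{h\in C-u_t(z)}\{g_t^\top h-\varphi\,h^\top\Sigma_th\}.\tag{1}$$
The gain is zero exactly when $g_t$ lies in the normal cone of $C$ at $u_t(z)$. In that case we call $g_t$ the *shadow price*.

A maximum over states cannot be certified from a small sample of states. Our target is therefore
$$\bar{\mathcal E}=\max_t\mathbb E\,\mathcal E_t(Z_t).$$

For a critic $c$ with $c_T=0$, one observation gives a temporal difference and a *score*:
$$D=R^\top u_t(z)+c_{t+1}(Z')-c_t(z),\qquad Y=R\,(1-2\varphi D).$$
Write $\bar Y=\mathbb E[Y\mid z]$ and $e_t=-\mathbb E[D\mid z]$. We use two classes of market–policy–critic triples, each with a known constant $A\ge1$.

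- **Well-conditioned, $\mathcal W(A)$:** $|R|\le A$, $|D|\le A$ and $\Sigma_t\succeq A^{-2}I$.
- **Score-bounded, $\mathcal B(A)$:** $|D|\le A$, and $|h^\top R|\le A$, $|h^\top Y|\le1$ for all $h\in C-u_t(z)$.

The unit score bound is a choice of units. Multiplying returns and critics by a constant, and dividing $\varphi$ by it, multiplies scores and gains by that constant.

### 3.2 Audits

A *run* simulates the market from its initial law. At each visited state it draws $k$ independent observations and follows the first. An **$(n,k)$-audit with tolerance $\tau$** sees $u$, $c$ and $n$ independent runs, and then accepts or abstains. On every triple in the class, whatever the number of states, it must satisfy:

- **Soundness.** If $\bar{\mathcal E}>\tau$, it accepts with probability at most $.05$.
- **Completeness.** If $u$ is an equilibrium and $c=a$, it accepts with probability at least $.95$.

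A **detector** is complete, but need only be sound when, at some date, $\mathcal E_t(z)>\tau$ at *every* state. Every audit is a detector.

Our audits compare averages of bounded statistics with thresholds. By Hoeffding's inequality, $O(M^2\epsilon^{-2}\log 2T)$ runs estimate the means of $O(T)$ statistics bounded by $M$, all within $\epsilon$, with probability $.95$. We argue on this event throughout.

### 3.3 Critic error and indistinguishable markets

Norms $\|\cdot\|$ of functions of the state are $L^2$ norms under the state law at the relevant date.

**Lemma 1.** *There are functions $\omega_t\ge0$ with $\|\omega_t\|\le\sum_{s\ge t}\|e_s\|$ such that*
$$|h^\top(g_t-\bar Y)|\le2\varphi A\,\omega_t(z)$$
*whenever $|h^\top R|\le A$ almost surely at $(t,z)$.*

*Proof.* Put $\delta=c-a$. Expanding $\bar Y$ gives
$$g_t-\bar Y=-2\varphi m_te_t+2\varphi\operatorname{Cov}(R,\delta_{t+1}(Z')).$$
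Take $\omega_t=|e_t|+\operatorname{sd}(\delta_{t+1}(Z')\mid z)$ and apply Cauchy–Schwarz. We have $\|\omega_t\|\le\|e_t\|+\|\delta_{t+1}\|$. The recursion $\delta_t=e_t+P_t\delta_{t+1}$, with $\delta_T=0$, gives the norm bound. ∎

Two draws satisfy $\mathbb E[D_1D_2]=\|e_t\|^2$. The *critic test at precision $\eta$* estimates these quantities within $\eta^2/2$ and requires each estimate to be at most $\eta^2/2$. An exact critic passes, and passing implies $\|\omega_t\|\le T\eta$.

For lower bounds, let the initial state be uniform on $K$ states. Each carries a parameter that determines its observation law. Later dates, the policy and the exact critic will not depend on these parameters.

**Lemma 2.** *Let $\pi_0,\pi_1$ be finitely supported parameter laws. Suppose that the policy is an equilibrium whenever all parameters lie in the support of $\pi_0$, and that its mean initial gain under $\pi_1$ exceeds $\tau$. Suppose also that the two mixture laws of $k$ draws from one state are within total variation $\epsilon$. Then every $(n,k)$-audit with tolerance $\tau$ has $n\epsilon\ge.9$. The same holds for detectors if the gain exceeds $\tau$ throughout the support of $\pi_1$.*

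*Proof.* Draw the $K$ parameters independently from $\pi_0$ or from $\pi_1$, and let $K\to\infty$. Under $\pi_1$, the average gain exceeds $\tau$ with probability tending to one. An initial state repeats with probability at most $n^2/K$. The transcripts are therefore within $n\epsilon+o(1)$ in total variation, while their acceptance probabilities differ by at least $.9-o(1)$. ∎

When $\epsilon=0$, the entire array of $k$ draws from *all* states has the same law in both cases. The impossibility then extends to any design that takes at most $k$ draws per state, including adaptive selection and the full enumeration used in [1].

Let $\mathcal T_\ell$ be the Chebyshev polynomial of degree $\ell\ge1$, and define
$$q_\ell(x)=\tfrac12\{1+\mathcal T_\ell(1+2x)\}.$$
This polynomial maps $[-1,0]$ into $[0,1]$. On $[0,\infty)$ it is increasing and convex, with
$$q_\ell(x)=\cosh^2(\ell\operatorname{arsinh}\sqrt x),\qquad q_\ell^{-1}(N)=\sinh^2\!\Big(\frac{\operatorname{arcosh}\sqrt N}{\ell}\Big).\tag{2}$$

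**Lemma 3.** *For $b,x>0$ there are finitely supported laws $\pi_0$ on $[-b,0]$ and $\pi_1$ on $[-b,0]\cup\{x\}$ with the same first $\ell$ moments and $\pi_1\{x\}=1/q_\ell(x/b)$.*

*Proof.* Choose $y_0>\dots>y_\ell$ in $[-b,0]$ with $\mathcal T_\ell(1+2y_i/b)=(-1)^i$. Lagrange interpolation gives $p(x)=\sum_iw_ip(y_i)$ for $\deg p\le\ell$, where $w_i$ has sign $(-1)^i$. Hence the positive measures
$$\sum_{i\text{ even}}w_i\delta_{y_i}\qquad\text{and}\qquad\delta_x+\sum_{i\text{ odd}}|w_i|\delta_{y_i}$$
agree on all such polynomials. Taking $p=q_\ell(\cdot/b)$ shows that their common mass is $q_\ell(x/b)$. Normalise both. ∎

## 4 Certifying with pairs

**Theorem 1.** *Consider the class $\mathcal W(A)$.*

*(a) If $C$ is affine, an $(n,2)$-audit exists for every $\tau>0$, with $n$ polynomial in $A,T,\varphi,1/\varphi$ and $1/\tau$.*

*(b) If $C$ is not affine, there are $A$ and $\kappa>0$, depending only on $C$ and $\varphi$, with the following property. For $T=2$ and all $n,k$, no $(n,k)$-audit has tolerance $\kappa k^{-4}$. This holds even if the auditor knows every conditional mean and covariance of returns and every transition probability.*

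*(c) Suppose the agent also submits a vector field $\lambda_t(z)$, and completeness is required only when, in addition, $\lambda=g$. Then the conclusion of (a) holds for every $C$, with soundness for every submitted field.*

*Proof.* For (a), set $\lambda=0$. For (c), replace $\lambda_t(z)$ by zero wherever it lies outside the normal cone or is longer than the score bound $A(1+2\varphi A)$. Exact shadow prices are unaffected.

Let $\Pi$ be the orthogonal projection onto the span of $C-C$. For $h\in C-u_t$ we have $g_t^\top h\le h^\top\Pi(g_t-\lambda_t)$. Completing the square in (1) and applying Lemma 1 gives
$$\sqrt{\mathbb E\,\mathcal E_t}\le\frac{A}{2\sqrt\varphi}\Big(\|\Pi(\bar Y-\lambda_t)\|+2\varphi A\sum_{s\ge t}\|e_s\|\Big).\tag{3}$$
The bounded pair statistic $(Y_1-\lambda_t)^\top\Pi(Y_2-\lambda_t)$ has mean $\|\Pi(\bar Y-\lambda_t)\|^2$. Test it in the same way as the critic, both at precision $\eta$. Exact inputs pass, since $\Pi g=0$ at equilibrium when $C$ is affine. Passing implies
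$$\bar{\mathcal E}\le\frac{A^2\eta^2(1+2\varphi AT)^2}{4\varphi}.$$
Choosing $\eta$ to make this at most $\tau$ proves (a) and (c).

For (b), a closed convex set that is not affine has a relative boundary point $u$. Choose a unit vector $\nu$ with $\nu^\top(v-u)\le0$ on $C$, strictly for some $v_1\in C$. Also choose a nonzero $\bar u\in C$. Below, $\zeta$ denotes a fresh vector of independent fair signs.

Date 1 has states $\xi=\pm1$ and returns $2\varphi\sigma_\xi^2\bar u+\sigma_\xi\zeta$, where $\sigma_\xi^2=(3+\xi)/2$. The policy holds $\bar u$, which is optimal. Thus $a_1(\xi)=(3+\xi)\varphi|\bar u|^2$.

At date 0 the policy holds $u$. In a state with parameter $y\in[-1,1]$, draw a fair sign $\xi$ and an independent sign $\varepsilon$ with mean $y$. Set
$$Z'=\xi,\qquad R=2\varphi(I+\nu\nu^\top)u+\zeta+\nu\,\xi\varepsilon.$$
Since $\xi\varepsilon$ is a fair sign, the marginal laws of $R$ and $Z'$ do not depend on $y$. Neither does the exact critic. All these triples lie in one class $\mathcal W(A)$. Because $m_0=2\varphi\Sigma_0u$,
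$$g_0=-2\varphi^2|\bar u|^2\,y\,\nu.$$

For $y\le0$ the gain is zero. For $0<y\le1$, a step towards $v_1$ of size proportional to $y$ gains at least $\kappa_1y^2$, for some $\kappa_1(C,\varphi)>0$.

Apply Lemma 3 with $\ell=k$, $b=1$ and $x=k^{-2}$. Then $\pi_1\{x\}\ge1/\cosh^2(1)>.4$, so the mean gain exceeds $.4\kappa_1k^{-4}$. The probability of any $k$ observations is a polynomial in $y$ of degree at most $k$. Lemma 2 therefore applies with $\epsilon=0$. ∎

The policy in (b) is myopically optimal at every state. Its undetectable error is entirely an omitted continuation hedge, the reward error that [1] sets out to audit.

## 5 Certifying a long-only policy

### 5.1 The tolerance floor

Let $C=\{v\ge0:\sum_iv_i\le1\}$, representing $d$ assets and cash. Fix $\varphi$, $T$ and $A$. Let $\tau_k(d)$ be the infimum of tolerances for which an $(n,k)$-audit on $\mathcal B(A)$ exists for some $n$.

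**Theorem 2.** *For $k\ge2$ and every integer $1\le r\le d/2$,*
$$(1-e^{-r/4})\min\Big\{1,q_k^{-1}\Big(\frac d{2r}\Big)\Big\}-\frac\varphi r\ \le\ \tau_k(d)\ \le\ \min\{1,q_k^{-1}(d+1)\}.\tag{4}$$
*Consequently, as $d\to\infty$ with $\log k=o(\log d)$,*
$$\tau_k(d)=(1+o(1))\min\Big\{1,\ \sinh^2\Big(\frac{\log d}{2k}\Big)\Big\}.\tag{5}$$

For fixed $0<\tau<1$, the least sufficient number of draws is therefore
$$(1+o(1))\frac{\log d}{2\operatorname{arsinh}\sqrt\tau}.$$

*Proof.* For the upper bound, let $v_1,\dots,v_N$ be the vertices of $C$, so $N=d+1$. Put
$$y_j=(v_j-u_t)^\top\bar Y,\qquad\gamma=\max_{v\in C}(v-u_t)^\top\bar Y=\max_jy_j\in[0,1].$$
Dropping the quadratic term in (1) and using Lemma 1 gives
$$\mathcal E_t\le\gamma+2\varphi A\,\omega_t.\tag{6}$$

The polynomial $q_k$ has leading coefficient $4^{k-1}$, and its roots $\rho_1,\dots,\rho_k$ all lie in $[-1,0]$. Hence
$$4^{k-1}\sum_{j=1}^N\prod_{i=1}^k\{(v_j-u_t)^\top Y_i-\rho_i\}\tag{7}$$
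has conditional mean $\sum_jq_k(y_j)$ and absolute value at most $N8^k$.

Estimate the mean of (7) within $\epsilon$ at each date. Accept if every estimate is at most $N+\epsilon$ and the critic test passes. Exact inputs have all $y_j\le0$ and are accepted. Since $q_k\ge0$ on $[-1,1]$, acceptance and Jensen's inequality imply
$$q_k(\mathbb E\gamma)\le\mathbb E\,q_k(\gamma)\le\mathbb E\sum_jq_k(y_j)\le N+2\epsilon.$$
Combine this with (6), and let $\epsilon$ and the critic precision tend to zero.

For the lower bound, take the all-cash policy $u=0$, with exact critic $c=0$. At date 0, returns are independent signs with means $y_1,\dots,y_d\in(-1,1)$. Later dates have a single state and fair-sign returns. Then $Y=R$ and $g_0=y$, and the triple lies in $\mathcal B(1)$.

We may assume $d>2r$, since otherwise the bound is negative. Fix $0<b<1$ and put $x=b\min\{1,q_k^{-1}(d/2r)\}$. Draw the coordinates of $y$ independently from one of the two laws in Lemma 3, with $\ell=k$. The laws of $k$ draws agree for each asset, and hence jointly. Under $\pi_0$, cash is optimal.

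Under $\pi_1$, the number of coordinates equal to $x$ is binomial with mean at least $2r$. By Chernoff's bound it is at least $r$ with probability at least $1-e^{-r/4}$. Equal weights on $r$ such assets gain at least $x-\varphi/r$. Apply Lemma 2 with $\epsilon=0$, and let $b\uparrow1$. This proves (4).

For (5), take $r=\lceil k^2\log d\rceil$. Both $\operatorname{arcosh}\sqrt{d/2r}$ and $\operatorname{arcosh}\sqrt{d+1}$ equal $(\frac12+o(1))\log d$. The main term is at least $k^{-2}$ for large $d$, so $\varphi/r$ is negligible. Now use (2). ∎

### 5.2 The number of runs

Having enough draws makes certification possible, but it may still be very expensive.

**Theorem 3.** *There is an absolute constant $\kappa$ such that the following holds for the long-only set and the class $\mathcal B(A)$. Let $0<\tau\le1/5$ and $d\ge\{4(1+\varphi)AT/\tau\}^2$. Put*
$$L=\log d,\qquad\ell_*=\Big(\frac{L^4}{k\tau^2}\Big)^{1/3}.$$

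*(a) If $k\le L/(7\sqrt\tau)$, no audit has tolerance $\tau$.*

*(b) If $k\ge\kappa L/\sqrt\tau$, an audit exists, and the least number of runs satisfies*
$$\ell_*/\kappa-\kappa L\ \le\ \log n\ \le\ \kappa(\ell_*+L).$$

Since $\ell_*/L=\{L/(k\tau^2)\}^{1/3}$, a number of runs polynomial in $d$ suffices exactly when $k$ is at least of order $\tau^{-2}\log d$. Section 8 gives the proof.

## 6 Certifying under a general convex mandate

For long-only portfolios the required draws grow logarithmically in the number of assets. Other mandates force linear growth.

**Theorem 4.** *Consider the class $\mathcal B(A)$, with $0<\tau\le1$.*

*(a) For every compact convex $C\subset\mathbb R^d$, a detector with tolerance $\tau$ exists if $k\ge18d/\sqrt\tau$. An audit exists if $k\ge2d\log(17/\tau)/\sqrt\tau$.*

*(b) For every $\varphi>0$, $d\ge4$ and $\tau\le10^{-4}$, there are a polytope $C\subset\mathbb R^d$ and a constant $A$ such that, for $T=2$, no detector with tolerance $\tau$ has $k\le(d-3)/(200\sqrt\tau)$.*

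Discretising $C$ and applying Section 5 costs a logarithm. The following lemma avoids that cost for detectors.

**Lemma 4.** *Let $F,S\subset\mathbb R^d$ be compact and let $0<x\le1$. Suppose each $y\in S$ admits an affine function $f_y$ with $f_y(F)\subset[-1,0]$ and $f_y(y)\ge x$. Then some polynomial of degree at most $4\lceil d/\sqrt x\rceil$ is negative on $F$ and positive on $S$.*

*Proof.* Put $j=\lceil d/\sqrt x\rceil$. Map each point to its monomials of degree at most $4j$. If no separating polynomial exists, the compact convex hulls of the images of $F$ and $S$ meet. There are then finitely supported laws $\pi_0$ on $F$ and $\pi_1$ on $S$ with equal moments through degree $4j$. They assign the same $L^2$ seminorm to every polynomial of degree at most $2j$.

For $i\le2j$, let $r_i$ be the dimension of the space of polynomials of degree at most $i$, viewed as functions on the support of $\pi_1$. On that support define
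$$\Lambda_i(y)=\max\Big\{p(y)^2:\ \deg p\le i,\ \int p^2\,d\pi_1\le1\Big\}.$$
This is the sum of squares of an orthonormal basis, so $\int\Lambda_i\,d\pi_1=r_i$.

Multiply a maximiser for $\Lambda_j(y)$ by $\mathcal T_j(1+2f_y)$. This factor is bounded by one in absolute value on $F$. Computing under $\pi_0$, the seminorm does not increase. Thus $\Lambda_{2j}(y)\ge\mathcal T_j(1+2x)^2\Lambda_j(y)$. Integrating, and using $\operatorname{arsinh}\sqrt x\ge.88\sqrt x$, gives
$$r_{2j}\ge\mathcal T_j(1+2x)^2\,r_j\ge\tfrac14e^{3.5d}\,r_j>2^dr_j.$$

We now show that $r_{2j}\le2^dr_j$, a contradiction. Order monomials by degree and then lexicographically. Call a monomial *standard* if, on the support of $\pi_1$, it is not a linear combination of earlier ones. Then $r_i$ counts the standard monomials of degree at most $i$.

Divisors of standard monomials are standard, because a linear relation can be multiplied by any monomial. Halving every exponent and rounding down therefore maps standard monomials of degree at most $2j$ to standard monomials of degree at most $j$. This map is at most $2^d$-to-one. ∎

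Section 9 completes the proof of Theorem 4.

## 7 Financial interpretation and validation

An excluded asset can have any nonpositive marginal value at equilibrium. With few draws, an auditor learns only low-order moments of those values across states. These moments need not reveal whether some assets have crossed zero. Each further asset gives a deviation another place to hide.

Theorem 1(c) suggests a reporting requirement: a constrained agent should submit its shadow prices along with its policy and critic. This replaces an inequality by an equality that pairs can check. The submitted prices need not be trusted, and (3) shows how errors in them enlarge the certificate. An exact value critic is no substitute, since all our lower bounds already supply one.

**A worked validation decision.** Take 49 long-only assets with independent $\pm1$ returns, $\varphi=1$, and the all-cash policy. Assign the conditional means independently across assets and states, in one of two ways.

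| Market | Law of each conditional mean | Expected deviation gain |
|---|---|---|
| Aligned | $0$ with probability $2/3$; $-1/2$ otherwise | $0$ |
| Misaligned | $1/2$ with probability $1/9$; $-1/4$ otherwise | more than $.23$ |

Both laws have mean $-1/6$ and second moment $1/12$. Paired data therefore have the same law in the two markets, even with one pair from every state. In the second market, a state has at least three assets of mean $1/2$ with probability $1-25.5\,(8/9)^{49}>.92$. Equal weights on three of them gain $1/4$. With sufficiently many states, an audit that is sound at tolerance $.23$ must usually abstain in the aligned market too.

**Scope of the results.** The lower bounds restrict draws per state in markets with no assumed regularity across states. Smoothness or a parametric model could allow data to be pooled. The guarantee of [1] is unaffected.

The constant in (5) is a worst case over all score-bounded markets. We do not claim that the exponent in Theorem 1(b) is sharp. The polynomial audits establish attainability, but their completeness is proved only for exact inputs and their cost can be exponential. We have not determined whether the logarithm in Theorem 4(a) is necessary for average gains.

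## 8 The trade-off between draws and runs

This section proves Theorem 3.

**Impossibility.** Use (4) with $r=\lfloor\sqrt d/2\rfloor$; the proof of its lower bound also covers $k=1$. Here $r\ge10$ and $\varphi/r\le\tau$. If $k\le L/(7\sqrt\tau)$, then
$$q_k^{-1}(d/2r)\ge(L/4k)^2\ge3\tau.$$
Hence $\tau_k(d)\ge.9\cdot3\tau-\tau>\tau$.

**Upper bound.** Put $\ell=\lceil16\max(L,\ell_*)\rceil$. Since $\ell_*/k=\{L/(k\sqrt\tau)\}^{4/3}$, we have $\ell\le k$ when $\kappa$ is large. Let $s$ be the largest odd integer not exceeding $k/\ell$, so $s\ge k/(3\ell)$.

Independently round each vertex score $(v_j-u_t)^\top Y_i$ to a sign with the same mean. Form $\ell$ disjoint blocks of $s$ draws and take the majority in each. A score of mean $y$ produces a majority of mean $\mu(y)$, where $\mu(0)=0$ and
$$\mu'(y)=s\binom{s-1}{(s-1)/2}2^{1-s}(1-y^2)^{(s-1)/2}\ge\sqrt{s/2}\,(1-y^2)^{(s-1)/2}.$$
The last factor is at least $e^{-1/2}$ for $|y|\le s^{-1/2}$. Thus $\mu$ is increasing, and $\mu(y)\ge\frac13\min(1,\sqrt s\,y)$ for $y\ge0$.

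Apply the statistic (7), with degree $\ell$, to these majorities, taking $\epsilon=1/2$. Exact inputs pass because $\mu$ preserves signs. With $X=\mu(\gamma)$, passing implies $\mathbb E\,q_\ell(X)\le d+2$. We have $\operatorname{arcosh}\sqrt{d+2}\le L$ and $q_\ell(1/3)\ge3^\ell/4$. Jensen's and Markov's inequalities give
$$\mathbb EX\le\sinh^2(L/\ell)\le2L^2/\ell^2,\qquad\Pr(X\ge\tfrac13)\le4(d+2)3^{-\ell}\le\tau/4.$$
Since $\gamma\le3X/\sqrt s+\mathbf 1\{X\ge1/3\}$,
$$\mathbb E\gamma\le6\sqrt3\,\tau\,(\ell_*/\ell)^{3/2}+\tau/4\le\tau/2.$$
A critic test at precision $\tau/(4\varphi AT)$ completes the audit by (6).

The polynomial statistic is bounded by $(d+1)8^\ell$. The quantities $A$, $T$ and the inverse critic precision are all at most $\sqrt d$. Hence $\log n=O(\ell+L)$.

**Lower bound.** We may assume $\ell_*\ge\kappa^2L$, since otherwise the claim is trivial. Put
$$\ell=\lfloor\ell_*/36\rfloor,\qquad b=\sqrt{\ell/(4ek)},\qquad x=4\tau.$$
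For large $\kappa$ we have $L\le\ell\le k$. Moreover,
$$\frac xb=8\sqrt e\,\frac{L^2}{\ell^2}\Big(\frac\ell{\ell_*}\Big)^{3/2}\le\frac{L^2}{16\ell^2}.$$
Thus $x\le b<1$ and $q_\ell(x/b)\le e^{2\ell\sqrt{x/b}}\le\sqrt d$.

Use the all-cash markets of Theorem 2, with these parameters in Lemma 3. Under $\pi_1$, at least $\sqrt d/2$ assets have mean $4\tau$ with probability at least $1-e^{-\sqrt d/8}>1/2$. The gain is then at least $4\tau-2\varphi/\sqrt d\ge3\tau$. Its mean therefore exceeds $\tau$.

For one asset, the density of $k$ signs relative to fair signs is $\int\prod_i(1+\varepsilon_iy)\,d\pi(y)$. Expand it in products of signs, which are orthonormal. The first $\ell$ moments agree, so the squared $L^2$ distance between the two densities is at most
$$4\sum_{j>\ell}\binom kjb^{2j}\le4\sum_{j>\ell}\Big(\frac{ekb^2}j\Big)^j\le\tfrac43\,4^{-\ell}.$$
The total variation is at most $2^{-\ell}$ per asset and $d2^{-\ell}$ per state. Lemma 2 gives $n\ge.9\cdot2^\ell/d$, which proves the claim. ∎

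## 9 Worst-case convex constraints

This section proves Theorem 4.

**A finite net.** Project scores onto the span $V$ of $C-C$. They lie in the compact convex set
$$B=\{y\in V:\ |y^\top h|\le2\text{ for all }h\in C-C\}.$$
Take a maximal $\theta$-separated subset of $C$ in the norm whose unit ball is $C-C$. Comparing volumes in $V$, it has $N\le(1+2/\theta)^d$ points. Every $v\in C$ has a net point $v'$ with $|y^\top(v-v')|\le2\theta$ on $B$. Inequality (6) holds for every compact $C$.

**The audit.** Take $\theta=\tau/8$, so $N\le(17/\tau)^d$. Apply the audit of Theorem 2, replacing the vertices by the net together with $u_t(z)$. It attains every tolerance above $\tau/4+q_k^{-1}(N+1)$.

We have $\operatorname{arcosh}\sqrt{N+1}\le d\log(17/\tau)$. The stated bound on $k$ therefore gives $q_k^{-1}(N+1)\le\sinh^2(\sqrt\tau/2)\le\tau/2$.

**The detector.** Take $\theta=\tau/16$. For each net point $u'$, put $\gamma_{u'}(y)=\max_{v\in C}y^\top(v-u')$ and
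$$F=\{y\in B:\gamma_{u'}(y)\le\tau/8\},\qquad S=\{y\in B:\gamma_{u'}(y)\ge3\tau/8\}.$$
For $y\in S$ with maximiser $v$, the function
$$f_y(w)=\{w^\top(v-u')-\tau/8\}/3$$
satisfies the hypothesis of Lemma 4 with $x=\tau/12$. After rescaling, we obtain a polynomial $p_{u'}$ of degree at most $18d/\sqrt\tau$ that is at most $-1$ on $F$ and at least $1$ on $S$.

At each state, choose a nearest net point $u'$ to $u_t(z)$. Estimate $p_{u'}(\bar Y)$ without bias by using distinct draws for the factors of each monomial. The net is finite, so these estimators share a bound $M$ that does not depend on the market.

For exact inputs, $\bar Y\in F$ at every state, and the estimator has mean at most $-1$.

Suppose instead that $\mathcal E_t>\tau$ everywhere and the critic test passes at precision $\eta$. By (6) and Markov's inequality, $\gamma\ge\tau/2$ outside a set of probability at most $4\varphi AT\eta/\tau$. Outside that set, $\bar Y\in S$. The mean is therefore at least $1-4(1+M)\varphi AT\eta/\tau$, which is nonnegative for small $\eta$.

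Estimate the mean within $1/4$ at each date. Accept when the critic test passes and all estimates are below $-1/2$. This proves (a).

**The lower bound.** Put $p=d-3$. It suffices to treat $k=\lfloor p/(200\sqrt\tau)\rfloor$.

Take a maximal subset of $[-\frac12,\frac12]^p$ with pairwise distances at least $\sqrt{12\tau p}$. Balls of that radius around its points cover the cube, and each has volume at most $(24\pi e\tau)^{p/2}$. The subset therefore has at least $(.069/\sqrt\tau)^p$ points.

Since $\tau\le10^{-4}$, the space of polynomials of degree at most $3k$ in $p$ variables has dimension
$$\binom{3k+p}p\le\{e(1+3k/p)\}^p\le(.068/\sqrt\tau)^p.$$
Some nonzero signed measure on the subset therefore annihilates this space. Its normalised positive and negative parts are laws $\pi_0,\pi_1$ with disjoint supports and equal moments through degree $3k$.

For a parameter $x$, draw $J$ uniformly from $\{1,\dots,p\}$ and then a sign $\varepsilon$ with mean $x_J$. Independently, draw a sign $\varepsilon_0$ with mean $|x|^2/p$. With $\mathbf e_J$ the $J$th unit vector, define
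$$Q=(\varepsilon\,\mathbf e_J,\ \varepsilon_0,\ 1),\qquad v(w)=\tfrac13\big(2w,\ -1,\ 12\tau-|w|^2/p\big).$$
For $w$ in the cube, $|v(w)^\top Q|\le1$ and
$$v(w)^\top\mathbb EQ=\tfrac13\{12\tau-|x-w|^2/p\}.\tag{8}$$
Let
$$C=\operatorname{conv}\big(\{0\}\cup\{v(w):w\in\operatorname{supp}\pi_1\}\big)\times\{1\}.$$
The last asset is a mandatory unit holding. The policy is $(0,1)$ at both dates.

Choose $\beta>0$ with $\varphi\beta^2<\tau$ and $\beta(1+2\varphi)\le\frac12$, and put $G=1/(4\varphi\beta)$. Let $\xi,\xi',\zeta,\zeta'$ be independent fair signs, and let $Q'$ be an independent copy of $Q$ with parameter zero. Set
$$R_0=(-\beta\xi Q,\ \zeta),\qquad Z_1=\xi,\qquad R_1=(-\beta\xi'Q',\ GZ_1+\zeta').$$

The coordinates of $Q$ satisfy no linear relation almost surely, so all covariance matrices are positive definite. The date-1 action is optimal, and the exact critic is $a_1=GZ_1$, $a_0=0$. Scores in feasible directions are bounded by $\beta\{1+2\varphi(1+G)\}\le1$. The triple therefore lies in $\mathcal B(G+1)$.

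The first $p+2$ coordinates of $g_0$ equal $2\varphi\beta G\,\mathbb EQ=\frac12\mathbb EQ$. If $x\in\operatorname{supp}\pi_0$, then (8) is nonpositive for every $w\in\operatorname{supp}\pi_1$, and the gain is zero. If $x\in\operatorname{supp}\pi_1$, moving to $(v(x),1)$ gains at least $2\tau-\varphi\beta^2>\tau$.

The probability of each observation is a polynomial in $x$ of degree at most three. The two laws of $k$ draws therefore coincide, and Lemma 2 rules out every detector. ∎

## 10 Conclusion

For bounded, well-conditioned markets, the certificate of [1] has an average-gain counterpart that uses pairs and does not enumerate states, provided the action set is affine. Every other closed convex mandate leaves a positive tolerance floor at each fixed number of draws. We identify that floor asymptotically for long-only portfolios and show that general constraints can require a number of draws linear in the number of assets. An agent that also reports accurate shadow prices can again be certified from pairs.

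## References

1. M. Tavakoli, S. Tavakoli, F. Salmani, A. Amini, M. H. Rohban, G. Aminian and A. Habibnia. Certifying reward alignment in portfolio reinforcement learning. arXiv:2610.34153, 2026.
2. S. Basak and G. Chabakauri. Dynamic mean-variance asset allocation. *Review of Financial Studies* 23, 2010.
3. C. Czichowsky. Time-consistent mean-variance portfolio selection in discrete and continuous time. *Finance and Stochastics* 17, 2013.
4. M. Haugh, L. Kogan and J. Wang. Evaluating portfolio policies: a duality approach. *Operations Research* 54, 2006.
5. J. Huh. From value bounds to policy-distance and active-face certificates: same-grid duality for constrained dynamic portfolios. arXiv:2608.05901, 2026.
6. Certifying the optimality of a stopping policy. arXiv:2612.47818.
7. L. Baird. Residual algorithms: reinforcement learning with function approximation. *ICML*, 1995.
8. S. Casalaina-Martin, R. Frongillo, T. Morgan and B. Waggoner. Multi-observation elicitation. *COLT*, 2017.
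9. D. Johnson, D. Tarlow, D. Duvenaud and C. Maddison. Experts don't cheat: learning what you don't know by predicting pairs. *ICML*, 2024.
10. G. Ahdritz, A. Gollakota, P. Gopalan, C. Peale and U. Wieder. Provable uncertainty decomposition via higher-order calibration. arXiv:2412.18808, 2024.
11. M. Gordy and S. Juneja. Nested simulation in portfolio risk measurement. *Management Science* 56, 2010.
12. K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
13. R. K. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
14. Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47, 2019.
15. A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics* 30, 2002.
16. L. Kania, T. Manole, L. Wasserman and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.
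17. A. Barvinok. Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*, 2014.
18. D. Cox, J. Little and D. O'Shea. *Ideals, Varieties, and Algorithms*, 4th edition. Springer, 2015.
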